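\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\delta t}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of Quantile Improvement in\\
Information-Geometric Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Information-Geometric Optimization} (IGO) minimizes a function by
repeatedly moving a probability distribution toward its own best samples.
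Akimoto and Ollivier showed that, with $q$-truncation selection and an
infinite population, the maximum likelihood form of IGO never worsens the
$q$-quantile of the objective, for all step sizes up to $1$.

This article derives their theorem, with its equality case and under the
same hypotheses, from one application of $\ln u\le u-1$. We show that the
gain in the criterion maximized by the algorithm is at most a constant
times the probability that the objective lies between the new quantile and
the old one. Both conclusions are read off this bound. The proof needs no
change of measure and no Kullback--Leibler divergence, and the equality
case takes no separate argument.
\end{abstract}

\section{Introduction}

Information-Geometric Optimization (IGO) \cite{OAAH} builds a search
algorithm for an objective function $f$ out of a family of probability
distributions $P_\theta$. Points are weighted according to their rank under
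the current distribution, and $\theta$ is moved so as to make the heavily
weighted points more likely. Population based incremental learning (PBIL),
the pure rank-$\mu$ CMA-ES and the cross-entropy method all arise in this
way.

Since the weights change at each step, progress has to be measured by
something else, such as a quantile of $f$. Improvement of the $q$-quantile
was established for infinitesimal steps in \cite[Proposition~7]{OAAH}.
Akimoto and Ollivier \cite[Theorem~6]{AO} then obtained it for every step
size $0<\dt\le1$, for the maximum likelihood form of the algorithm, IGO-ML.

Their proof treats the two terms of the IGO-ML criterion separately and has
three stages. Non-negativity of the Kullback--Leibler (KL) divergence,
applied to the first term, shows that the second term increases. Jensen's
inequality, under a reweighted probability measure, turns this into an
increase of the expected weight. A lemma then deduces the weak and the
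strict quantile inequality, one after the other. The only other proof we
know of is due to Guilmeau, Chouzenoux and Elvira \cite{GCE}, who place IGO
in a wider class of algorithms that decrease a divergence from the
reweighted measure. They too apply Jensen's inequality under that measure
\cite[Proposition~1]{GCE}, and they conclude by quoting the lemma of
\cite{AO}.

In this article, we prove the theorem (Theorem~\ref{thm:main}) without
splitting the criterion. For $\dt\le1$, the whole criterion $L_t$ is a
log-likelihood with a non-negative weight. Bounding the logarithm by its
tangent line gives, for \emph{every} parameter $\theta$,
\[
 L_t(\theta)\le L_t(\theta^t)
 +\frac{\dt}{q}\,P_\theta\bigl[\,Q^q_{P_\theta}(f)\le f\le
 Q^q_{P_{\theta^t}}(f)\,\bigr],
\]
where $\theta^t$ is the current parameter and $Q^q$ denotes the
$q$-quantile. So if $L_t$ increases, the interval from the new quantile to
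the old one has positive probability. It is therefore non-empty, and it can
be a single point only if that point is an atom. These are the two
assertions of the theorem.

The tools are not new. Bounding an expected reward from below by a weighted
log-likelihood is the idea of Dayan and Hinton \cite{DH}. The tangent line
form of that bound is used by Le~Roux \cite[Lemma~1]{LR}, who also observes
that adding a constant to the reward amounts to a KL penalty
\cite[Section~5]{LR}. We use this observation in the opposite direction, to
absorb the step size into the weight. Adding a constant to secure a
monotone update is also familiar from \cite{GKNN}. The two elementary
properties of the rank weights that we need appear in \cite{OAAH,AO} and
are proved again below. Our contribution is the bound displayed above, and
the reduction of the theorem to it.

Section~\ref{sec:igo} sets up the algorithms. Section~\ref{sec:qi} contains
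the proof, followed by applications of the bound to blockwise updates and
finite populations. Section~\ref{sec:fit} deals with fitness-proportional
selection, and Section~\ref{sec:disc} compares the argument with the
earlier ones.

\section{Information-Geometric Optimization}
\label{sec:igo}

Let $X$ be any measurable space and let $f:X\to\R$ be a measurable
function, which we wish to minimize. Let $P_\theta$, $\theta\in\Theta$, be
probability distributions on $X$ with densities $p_\theta$ with respect to
a common measure $\mathrm{d}x$. We use the conventions $\ln0=-\infty$ and
$0\cdot(\pm\infty)=0$.

\subsection{Algorithm Description}

Fix $0<q<1$. The \emph{$q$-truncation} selection scheme is
$w(u)=\mathbf 1_{[u\le q]}/q$. Given the current parameter $\theta^t$, put
\[
 q^<(x)=P_{\theta^t}[y:f(y)<f(x)],\qquad
 q^\le(x)=P_{\theta^t}[y:f(y)\le f(x)].
\]
The weight of $x$, written $W^f_{\theta^t}(x)$ in \cite{AO}, is the average
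of $w$ between these two levels:
\begin{equation}\label{eq:W}
 W(x)=
 \begin{cases}
  w(q^\le(x)) & \text{if } q^<(x)=q^\le(x),\\[4pt]
  \dfrac{1}{q^\le(x)-q^<(x)}\displaystyle\int_{q^<(x)}^{q^\le(x)}
  w(u)\,\mathrm{d}u & \text{otherwise.}
 \end{cases}
\end{equation}
In particular $0\le W\le1/q$. The \emph{infinite-population IGO-ML step}
with step size $\dt$ is
\begin{equation}\label{eq:igoml}
 \theta^{t+\dt}=\argmax_\theta L_t(\theta),\qquad
 L_t(\theta)=(1-\dt)\,\E_{P_{\theta^t}}[\ln p_\theta]
 +\dt\,\E_{P_{\theta^t}}[W\ln p_\theta].
\end{equation}
This presupposes that $L_t$ is well defined with values in
$[-\infty,+\infty]$. We do not require it to be finite.

\subsection{IGO and IGO-ML for Exponential Families}
\label{sec:exp}

This subsection serves the applications only and is not used in the proof
of Theorem~\ref{thm:main}. In an exponential family, each $\ln p_\theta$ is
an affine function of a fixed statistic $T:X\to\R^n$. The family is in
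\emph{expectation parameters} if $\theta=\E_{P_\theta}[T]$. Maximum
likelihood then reduces to matching moments, as is well known.

\begin{statement}\label{st:ml}
For such a family, let $V\ge0$ satisfy $\E_{P_{\theta^t}}[V]=1$, and
suppose that $\theta^*=\E_{P_{\theta^t}}[VT]$ exists and lies in $\Theta$.
Then $\E_{P_{\theta^t}}[V\ln p_\theta]=\E_{P_{\theta^*}}[\ln p_\theta]$ for
all $\theta$, and $\theta^*$ is the only maximizer of this quantity.
\end{statement}

(The identity holds because $\ln p_\theta$ is affine in $T$. The second
claim is then Gibbs' inequality.)

In these parameters, the infinite-population IGO step and the smoothed
cross-entropy (CE/ML) step both read \cite[Section~2.4]{AO}
\begin{equation}\label{eq:igoexp}
 \theta^{t+\dt}=\theta^t+\dt\,\E_{P_{\theta^t}}[W\,(T-\theta^t)],
\end{equation}
where the result is understood to lie in $\Theta$. We check in
Lemma~\ref{lem:W} that $\E_{P_{\theta^t}}[W]=1$. Hence for $0<\dt\le1$,
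Statement~\ref{st:ml} with $V=1-\dt+\dt\,W$ identifies \eqref{eq:igoexp} as
the unique maximizer in \eqref{eq:igoml}.

\section{Quantile Improvement}
\label{sec:qi}

A real number $m$ is a \emph{$q$-quantile} of $f$ under a distribution $P$
if
\begin{equation}\label{eq:quantile}
 P[f<m]\le q\le P[f\le m].
\end{equation}
These numbers form a non-empty compact interval. As in \cite{AO},
$Q^q_P(f)$ denotes the largest of them.

\subsection{Quantile Improvement in IGO-ML}

\begin{theorem}[Theorem~6 in \cite{AO}]\label{thm:main}
Consider $q$-truncation selection with $0<q<1$, let $0<\dt\le1$, and
suppose that the maximizer in \eqref{eq:igoml} is unique. Then
\[
 Q^q_{P_{\theta^{t+\dt}}}(f)\le Q^q_{P_{\theta^t}}(f).
\]
If the two sides are equal, then $P_{\theta^{t+\dt}}=P_{\theta^t}$ or
$P_{\theta^{t+\dt}}\bigl[f=Q^q_{P_{\theta^t}}(f)\bigr]>0$.
\end{theorem}

By Section~\ref{sec:exp}, this contains the following.

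\begin{corollary}[Corollary~7 in \cite{AO}]\label{cor:exp}
The same conclusions hold for the IGO and CE/ML step \eqref{eq:igoexp} on
an exponential family in expectation parameters.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p=p_{\theta^t}$, $m_\theta=Q^q_{P_\theta}(f)$ and $m=m_{\theta^t}$.
We use two properties of the weight, which we verify afterwards from the
definition.

\begin{lemma}\label{lem:W}
We have $W\le\mathbf 1_{[f\le m]}/q$ and $\E_{P_{\theta^t}}[W]=1$.
\end{lemma}

Set $V=1-\dt+\dt\,W$. This function is bounded and non-negative, and
$L_t(\theta)=\int Vp\ln p_\theta\dx$. For all $a,b\ge0$ we have
\begin{equation}\label{eq:tangent}
 a\ln b\le a\ln a+b-a .
\end{equation}
Indeed, this is $\ln u\le u-1$ at $u=b/a$ if $a>0$, and it reads $0\le b$
if $a=0$. Take $a=p(x)$ and $b=p_\theta(x)$, multiply by $V(x)$ and
integrate. For every $\theta$ we get
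\begin{equation}\label{eq:key}
\begin{aligned}
 L_t(\theta)
 &\le L_t(\theta^t)+\int V\,(p_\theta-p)\dx\\
 &=L_t(\theta^t)+\dt\,\bigl(\E_{P_\theta}[W]-1\bigr)\\
 &\le L_t(\theta^t)+\frac{\dt}{q}\,\bigl(P_\theta[f\le m]-q\bigr)\\
 &\le L_t(\theta^t)+\frac{\dt}{q}\,P_\theta[m_\theta\le f\le m].
\end{aligned}
\end{equation}
The two middle lines use $\int(p_\theta-p)\dx=0$ and Lemma~\ref{lem:W}. The
last one uses $P_\theta[f<m_\theta]\le q$, from \eqref{eq:quantile}.

Now let $\theta=\theta^{t+\dt}$. If $\theta=\theta^t$, there is nothing to
prove. Otherwise $L_t(\theta)>L_t(\theta^t)$ by uniqueness, so
$P_\theta[m_\theta\le f\le m]>0$. This forces $m_\theta\le m$, and when
$m_\theta=m$ it says that $P_\theta[f=m]>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
Let $\alpha=P_{\theta^t}[f<m]$ and $\beta=P_{\theta^t}[f\le m]$, so that
$\alpha\le q\le\beta$. If $f(x)>m$, then $f(x)$ is not a $q$-quantile
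although $q^\le(x)\ge\beta\ge q$. Hence $q^<(x)>q$ and $W(x)=0$. As
$W\le1/q$, the first claim follows.

If $f(x)<m$, then $q^\le(x)\le\alpha\le q$ and $W(x)=1/q$, so these points
contribute $\alpha/q$ to $\E_{P_{\theta^t}}[W]$. By \eqref{eq:W}, the set
$\{f=m\}$, of mass $\beta-\alpha$ (possibly zero), contributes
$\int_\alpha^\beta w(u)\,\mathrm{d}u=(q-\alpha)/q$. The total is $1$.
\end{proof}

\begin{example}
Product Bernoulli distributions on $\{0,1\}^d$, parametrized by their
means, form an exponential family in expectation parameters with $T(x)=x$.
Here \eqref{eq:igoexp} is the infinite-population PBIL step with truncation
selection, which Corollary~\ref{cor:exp} therefore covers.
\end{example}

\begin{remark}
If $\dt<1$ and $L_t(\theta^t)$ is finite, uniqueness is not needed. In that
case $V>0$, and since \eqref{eq:tangent} is strict for $a\ne b$, the first
line of \eqref{eq:key} is strict whenever $P_\theta\ne P_{\theta^t}$. The
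conclusions of the theorem then hold for every $\theta$ with
$L_t(\theta)\ge L_t(\theta^t)$.

For $\dt=1$ uniqueness cannot simply be dropped. Take $X=\{1,2,3\}$,
$f(x)=x$, $q=\frac12$, and the family consisting of
$P_{\theta^t}=(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$. Both members
maximize $L_t(\theta)=\ln p_\theta(1)$, and their quantiles are $2$ and $3$
respectively.
\end{remark}

\subsection{Blockwise IGO-ML}

Because \eqref{eq:key} holds for every $\theta$, it also applies to updates
that do not maximize $L_t$. In \emph{blockwise IGO-ML}, the parameter is
cut into $k$ blocks with step sizes $\dt_1,\dots,\dt_k$. Starting from
$\theta^{t,0}=\theta^t$, one obtains $\theta^{t,j}$ from $\theta^{t,j-1}$
by maximizing
\begin{equation}\label{eq:block}
 (1-\dt_j)\,\E_{P_{\theta^{t,j-1}}}[\ln p_\theta]
 +\dt_j\,\E_{P_{\theta^t}}[W\ln p_\theta]
\end{equation}
over the $j$-th block, and one sets $\theta^{t+1}=\theta^{t,k}$. This
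includes the pure rank-$\mu$ CMA-ES with separate learning rates for the
covariance and the mean \cite[Proposition~9]{AO}. Here we take the
expectations in \eqref{eq:block} to be finite, as they are for Gaussian
distributions.

\begin{theorem}[Theorem~10 in \cite{AO}]
If $0<\dt_j\le1$ for all $j$ and each maximizer in \eqref{eq:block} is
unique, the conclusions of Theorem~\ref{thm:main} hold for $\theta^{t+1}$.
\end{theorem}

\begin{proof}
We go block by block as in \cite{AO}; only the last step differs.
Integrating \eqref{eq:tangent} shows that the first expectation in
\eqref{eq:block} is largest at $\theta^{t,j-1}$. So the second expectation
strictly increases each time a block moves. This second expectation is
$L_t$ for step size $1$. Hence, if $\theta^{t+1}\ne\theta^t$, then
\eqref{eq:key} with $\dt=1$ gives
$P_{\theta^{t+1}}[m_{\theta^{t+1}}\le f\le m]>0$, and both conclusions
follow as before.
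\end{proof}

\subsection{Finite Population Sizes}

With finitely many samples, the algorithm only estimates the step
\eqref{eq:igoexp}. The bound \eqref{eq:key} gives an accuracy that
suffices.

\begin{proposition}
For an exponential family in expectation parameters and $0<\dt\le1$, let
$\theta^*$ be the result of \eqref{eq:igoexp}. If
$\KL{P_{\theta^*}}{P_\theta}<\KL{P_{\theta^*}}{P_{\theta^t}}$, then
$Q^q_{P_\theta}(f)\le Q^q_{P_{\theta^t}}(f)$.
\end{proposition}

\begin{proof}
By Statement~\ref{st:ml}, $L_t(\theta)=\E_{P_{\theta^*}}[\ln p_\theta]$.
The hypothesis thus means $L_t(\theta)>L_t(\theta^t)$, and \eqref{eq:key}
applies.
\end{proof}

In particular, let $\theta^*\ne\theta^t$, and let $\theta_\lambda$ be any
estimate from $\lambda$ samples such that
$\KL{P_{\theta^*}}{P_{\theta_\lambda}}\to0$ in probability. Then
$\theta_\lambda$ yields quantile improvement with probability tending to
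$1$; compare \cite[Proposition~11]{AO}.

\section{Fitness-Proportional Selection}
\label{sec:fit}

The first two lines of \eqref{eq:key} do not involve ranks. They also cover
selection in proportion to a reward $r=g\circ f\ge0$.

\begin{theorem}[Theorem~12 in \cite{AO}]
Consider an exponential family in expectation parameters, with
$0<\E_{P_{\theta^t}}[r]<\infty$ and $0<\dt\le1$. Let
$\theta^{t+\dt}\in\Theta$ be given by \eqref{eq:igoexp} with $W$ replaced
by $r/\E_{P_{\theta^t}}[r]$. Then
$\E_{P_{\theta^{t+\dt}}}[r]>\E_{P_{\theta^t}}[r]$ unless
$\theta^{t+\dt}=\theta^t$.
\end{theorem}

\begin{proof}
Define $V$ and $L_t$ from the new $W$, and suppose that
$\theta=\theta^{t+\dt}$ differs from $\theta^t$. We may assume
$\E_{P_\theta}[r]<\infty$, so that $V(p_\theta-p)$ is integrable.
Statement~\ref{st:ml} gives $L_t(\theta)>L_t(\theta^t)$, and the first two
lines of \eqref{eq:key} then give $\E_{P_\theta}[W]>1$.
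\end{proof}

\section{Further Discussion}
\label{sec:disc}

Like the earlier proofs, ours rests on the concavity of the logarithm. In
\cite{AO} concavity is used twice, under two different probability
measures, and the two estimates are joined through a weighted
cross-entropy. Here it is used once, pointwise, and the term with
coefficient $1-\dt$ drops out because two densities have the same integral.
The condition $\dt\le1$ has a single role, which is to keep $V$
non-negative on the rejected points. Since the proof of
Theorem~\ref{thm:main} neither integrates a ratio of densities nor
subtracts two log-likelihoods, it applies as written to distributions with
different supports or infinite entropy.

The longer route has a by-product that \eqref{eq:key} does not give, namely
a lower bound on $\E_{P_{\theta^{t+\dt}}}[W]$ that is exponential in a KL
divergence; see \cite[Remark~2]{AO} and the refinements in \cite{GCE}. That
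estimate is not part of Theorem~\ref{thm:main}, and the argument above
shows that the theorem does not depend on it.

Finally, \eqref{eq:key} controls the probability between two successive
quantiles, and not their distance. Convergence to a minimizer is a separate
question, on which Kimura and Akimoto \cite{KA} have recently made progress
for Gaussian distributions and strongly convex quadratic objectives.

\begin{thebibliography}{9}

\bibitem{AO}
Y.~Akimoto and Y.~Ollivier.
Objective improvement in information-geometric optimization.
In \emph{Foundations of Genetic Algorithms XII}, pages 1--10. ACM, 2013.
arXiv:1211.3831.

\bibitem{DH}
P.~Dayan and G.~E. Hinton.
Using expectation-maximization for reinforcement learning.
\emph{Neural Computation}, 9(2):271--278, 1997.

\bibitem{GKNN}
P.~S. Gopalakrishnan, D.~Kanevsky, A.~N\'adas, and D.~Nahamoo.
An inequality for rational functions with applications to some statistical
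estimation problems.
\emph{IEEE Transactions on Information Theory}, 37(1):107--113, 1991.

\bibitem{GCE}
T.~Guilmeau, E.~Chouzenoux, and V.~Elvira.
A divergence-based condition to ensure quantile improvement in black-box
global optimization.
\emph{IEEE Transactions on Evolutionary Computation}, 29(4):1017--1028,
2025. Numbering as in arXiv:2402.01277.

\bibitem{KA}
R.~Kimura and Y.~Akimoto.
Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces.
arXiv:2606.17523, 2026.

\bibitem{LR}
N.~Le~Roux.
Efficient iterative policy optimization.
arXiv:1612.08967, 2016.

\bibitem{OAAH}
Y.~Ollivier, L.~Arnold, A.~Auger, and N.~Hansen.
Information-geometric optimization algorithms: A unifying picture via
invariance principles.
\emph{Journal of Machine Learning Research}, 18(18):1--65, 2017.
First version: arXiv:1106.3708, 2011.

\end{thebibliography}

\end{document}
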